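# On the (In)Approximability of Reinforcement Learning for LTL Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Littman and Carbin proved that a linear temporal logic (LTL) objective is PAC-learnable exactly when its formula is finitary. Their theorem leaves open what fraction of the optimal value a learner can guarantee for the other formulas. We show that, for every non-finitary formula, this fraction is $k^{-\Theta(n)}$ in environments with $n$ states and $k$ actions. A guess made without samples attains this order. An exponentially small bound persists even when the learner knows the whole environment except for two numbers.

We then consider environments in which at most $r$ state–action pairs, at unknown locations, have a nonzero transition probability below $p$. With a generative model, the best fraction is
$$2^{-\Theta(\min\{n\log k,\; r\log(nk\log(1/p))\})}.$$
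This holds for all $r\ge3$ when $k$ is fixed, and uniformly in $k$ outside the range $n/\log n<r<n$. The matching algorithm uses polynomially many samples. For constant $r$, it returns a polynomial-size list that contains a near-optimal policy.

## 1 Introduction

A reinforcement-learning agent samples an unknown environment and then commits to a policy. When the objective is an LTL formula, the value of that policy is the probability that its infinite run satisfies the formula.

### 1.1 What Remains Open for Infinite Horizons

A formula is *finitary* if a prefix of bounded length decides it. Yang, Littman and Carbin [2022] showed that the finitary formulas are exactly those for which near-optimal policies are PAC-learnable. Alur et al. [2022] independently proved impossibility for a safety objective.

The proof of Yang et al. uses two environments that are hard to tell apart, and it applies when the accuracy and confidence parameters are both below $1/2$. On that pair, a coin flip earns half of the optimum. A learner that may wait for a rare transition earns all of it. Their theorem is therefore compatible with a constant-factor guarantee for every LTL objective. It also does not distinguish an environment with one rare transition from an environment full of them.

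**Our Results.** We study the largest ratio between the learned value and the optimal value that an algorithm can guarantee. The ratio is $1$ for finitary formulas and exponentially small for all others, even if the algorithm is only required to halt. We also determine how the ratio decays with the number of state–action pairs that have rare transitions.

### 1.2 Relation to Earlier Work

Work related to the characterization falls into three groups.

- **Assumptions on the environment.** PAC guarantees hold given a lower bound on all nonzero transition probabilities [Brázdil et al., 2014; Ashok et al., 2019; Voloshin et al., 2022], a recurrence time [Perez et al., 2024], or an expected conditional distance [Svoboda et al., 2024]. The first assumption is our case $r=0$. For $r\ge1$, our environments admit no uniform bound on any of these quantities.
- **Other objectives or guarantees.** Uniformly continuous objectives are PAC-learnable [Yang et al., 2023]. LTL objectives are learnable in the limit [Le et al., 2024; Palasamudram et al., 2026], by algorithms that need not halt.
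- **Further impossibility results.** Akshay et al. [2026] show that almost-sure reachability cannot be certified from samples alone.

We are not aware of earlier work that determines the achievable ratio.

Our proofs borrow several ideas. Hiding a rare transition behind a pumped word is the method of Yang et al. [2022], and Alur et al. [2022] also use small leaks. The network in Section 4.1.5 adapts the recursive linear programs of Allamigeon et al. [2014]. A recent preprint [arXiv:2612.34243] transfers those programs to MDPs to study straight line complexity. Section 4.1.4 uses classical comparator networks [Knuth, 1998]. The relative perturbation bound in Section 4.2.3 follows Solan [2003] and Chatterjee [2012]. Our policy lists are approximate, learned counterparts of the optimal scheduler sets of Winkler et al. [2019].

### 1.3 Contributions

- Exponential bounds, matching up to a constant in the exponent, on the ratio for every non-finitary formula, together with the dependence on the number of rare pairs (Theorem 1).
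- An exponential separation between reinforcement learning and planning with a generative model, which agree on PAC-learnability (Theorem 1).
- Exponential inapproximability with only two unknown numbers (Theorem 2).
- A list-learning algorithm for every LTL formula that tolerates arbitrarily rare transitions (Theorem 3).

## 2 Preliminaries: Reinforcement Learning

### 2.1 Markov Processes

An MDP $\mathcal M=(S,A,P,s_0)$ has $n=|S|$ states and $k=|A|\ge2$ actions. Policies may be randomized and history-dependent. A policy is *positional* if it is deterministic and depends only on the current state. Drawing one of finitely many policies at the start of a run is equivalent to following a single history-dependent policy.

Logarithms are to base two. Fix $p\in(0,1/2]$ and write $\Lambda=\log(1/p)$. A pair $(s,a)$ is *rare* if $0<P(s'\mid s,a)<p$ for some $s'$. Otherwise it is *ordinary*.

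### 2.2 Learning Algorithms

A *generative-model algorithm* may sample a successor of any pair. A *reinforcement-learning algorithm* may only act from its current state or reset to $s_0$. Both may be randomized and adaptive, and both output a policy when they halt. They know everything about the problem except $P$. In particular, they are not told which pairs are rare.

## 3 Linear Temporal Logic Objectives

### 3.1 MDPs with LTL Objectives

Let $\phi$ be an LTL formula over propositions $\Pi$, and let $\mathcal L:S\to2^\Pi$ be a labeling. We write $V^\pi$ for the probability that the label sequence under $\pi$ satisfies $\phi$, and $V^*=\sup_\pi V^\pi$.

Fix a deterministic parity automaton for $\phi$ with $q$ states [Piterman, 2007]. It accepts when the least priority seen infinitely often is even. Its product with $\mathcal M$ has $nq$ states, and each transition row of the product is a copy of a row of $\mathcal M$. The product has a positional optimal policy [Chatterjee et al., 2004].

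Our new proofs use $\phi$ only through this automaton, so they apply to all $\omega$-regular objectives. Constants, including those in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, depend only on $\phi$.

### 3.2 Infinite Horizons in LTL Objectives

Formally, $\phi$ is *finitary* if there is a length such that any two infinite words with the same prefix of that length agree on $\phi$. We use one direction of Theorem 1 of Yang et al. [2022]: for finitary $\phi$, some reinforcement-learning algorithm with polynomially many samples achieves $V^\pi\ge V^*-\epsilon$ with probability at least $1-\delta$.

### 3.3 Intuition for the Results

Suppose that an agent repeats a finite task until a rare success occurs, and that each repetition carries a hidden risk of failure. Scaling all these probabilities down makes them invisible during sampling. Their ratios still determine the outcome of an infinite run. If $K$ environments need pairwise incompatible ways of doing the task, then a policy can serve essentially only one of them.

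In the other direction, a generative model reveals the ordinary pairs accurately. A planner then lacks only the locations of the rare pairs and the values of the states that use them. We show that the order of those values and the approximate sizes of the gaps between them are enough, and that this information has a short description.

## 4 Approximability of LTL Objectives

Let $\mathcal E(n,k,r,p)$ be the class of labeled MDPs with $n$ states, $k$ actions and at most $r$ rare pairs, where $0\le r\le nk$.

**Definition 1.** A ratio $\alpha\in[0,1]$ is *attainable* for $\phi$ on this class if, for all $\epsilon,\delta\in(0,1)$, some algorithm halts almost surely on every member and satisfies, on every member,
$$\Pr\left(V^\pi\ge\alpha V^*-\epsilon\right)\ge1-\delta .$$
The supremum of the attainable ratios is $\alpha_\phi(n,k,r,p)$ for generative-model algorithms and $\alpha^{\rm RL}_\phi(n,k,r,p)$ for reinforcement-learning algorithms. We omit $r$ and $p$ in the unrestricted case $r=nk$.

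By Section 3.2, all these ratios equal $1$ when $\phi$ is finitary. Our main theorem treats every other formula.

**Theorem 1.** *For every non-finitary $\phi$ there are positive constants $c,C,c_1,n_0$ such that the following hold for $n\ge n_0$, $k\ge2$ and $p\in(0,1/2]$.*

**(a)** *In unrestricted environments,*
$$k^{-qn}\le\alpha^{\rm RL}_\phi(n,k)\le\alpha_\phi(n,k)\le k^{-(n-c_1)}.$$
*The lower bound needs no samples.*

**(b)** *Let $3\le r\le nk$ and $H=\min\{n\log k,\ r\log(nk\Lambda)\}$. If $r\le n/\log n$ or $r\ge n$, then*
$$2^{-CH}\le\alpha_\phi(n,k,r,p)\le2^{-cH}.$$
*For the remaining $r$, the same lower bound holds and the upper bound is $2^{-cH/\log k}$. The lower bound needs only $\mathrm{poly}(n,k,1/p,\log(1/\delta))$ samples.*

**(c)** *For every $r\ge1$, $\ \alpha^{\rm RL}_\phi(n,k,r,p)\le k^{-(n-c_1)}$.*

Parts (a) and (c) have short proofs. Most of the work goes into (b), and it gives two further results.

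**Theorem 2.** *Let $\phi$ be non-finitary, $n\ge n_0$ and $k\ge2$. For every budget $N$ and every $\gamma>0$, there is a family of $K\ge k^{cn}$ labeled MDPs with $n$ states and $k$ actions such that:*

1. *The members have the same labeling and transition graph. They differ only at two fixed state–action pairs, each with two successors.*
2. *Every member has $V^*\ge1-\gamma$.*
3. *Every generative-model algorithm with at most $N$ samples has $\mathbb E[V^\pi]\le1/K+\gamma$ on some member, even if it is given the family.*

**Theorem 3.** *For every LTL formula and all $\epsilon,\delta\in(0,1)$, there is a generative-model algorithm for $\mathcal E(n,k,r,p)$ that draws*
$$O\!\left(\frac{n^3k(r+1)^2}{p\,\epsilon^2}\log\frac{nk}{\delta}\right)$$
*samples and outputs at most $(nk\Lambda/\epsilon)^{O(r+1)}$ policies. With probability at least $1-\delta$, one of them has value at least $(1-\epsilon)V^*$.*

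### 4.1 Proofs: Hardness Direction

Throughout this section, $\phi$ is non-finitary and $n$ is sufficiently large. We first build a general family of hard MDPs. We then instantiate it in several ways, which account for the factors $k$, $n$ and $\Lambda$ in $H$.

#### 4.1.1 MDP Family

A *race* is an MDP consisting of nonterminal *nodes* and two terminals, *win* and *lose*. It is *proper* if every policy reaches a terminal almost surely.

When we list fewer than $k$ actions at a node, the others lead to *lose*. We may ignore these actions, because moving their probability to a listed action does not reduce the probability of any winning history.

A race is *$d$-aligned* if its nodes have phases modulo $d$, the start has phase $0$, and every transition between nodes adds one to the phase.

**Lemma 1.** *There are constants $d\ge1$ and $c_0$ with the following property. Put $m=\lfloor(n-c_0)/d\rfloor$. Every race with at most $m$ nodes, and every $d$-aligned race with at most $n-c_0$ nodes, embeds in a labeled MDP with $n$ states and the same number of rare pairs. If the race is proper, satisfaction probabilities equal winning probabilities. The states, the labels and the correspondence between policies do not depend on the transition probabilities.*

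*Proof.* Some word of length $q$ has both an accepted and a rejected extension. The automaton repeats a state while reading it. Let $w_a$ lead to that state, and let the nonempty word $w_b$ loop on it. Both the accepted and the rejected continuations from that state form nonempty $\omega$-regular languages. Hence there are ultimately periodic words $w_+$ and $w_-$ with
$$w_aw_b^iw_+\models\phi,\qquad w_aw_b^iw_-\not\models\phi\qquad(i\ge0).$$

Set $d=|w_b|$ and consider a $d$-aligned race. Label the nodes of phase $j$ with $w_b[j]$, indexing from zero. Put a deterministic chain spelling $w_a$ before the start. Add two deterministic lassos spelling $w_bw_+$ and $w_bw_-$. Let $c_0$ be the number of states added.

A transition from phase $j$ to *win* now enters position $j+1$ of the first lasso. A transition to *lose* enters that position of the second. Winning runs spell $w_aw_b^iw_+$, and losing runs spell $w_aw_b^iw_-$. Pad with unreachable absorbing states.

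To align an arbitrary race, replace each node by a path of $d$ nodes, the last of which carries the original actions. ∎

From now on we identify races with their embeddings. Note that $m=\Theta(n)$.

**Lemma 2.** *Let $\mathcal M^\lambda_\theta$ be members of the class with common states, actions, start and labeling. Here $\theta$ takes $K$ values, $\lambda\ge0$ is small, and the transition probabilities are continuous in $\lambda$. Suppose that all $\mathcal M^0_\theta$ coincide. Suppose also that, for all small $\lambda>0$,*
$$V^*_\theta\ge v_{\min}>0\ \text{ for all }\theta,\qquad \sum_\theta V^\pi_\theta\le v_{\rm tot}\ \text{ for all }\pi .$$
*Then, for every halting algorithm and every $\gamma>0$, some member with $\lambda>0$ has $\mathbb E[V^\pi]\le v_{\rm tot}/K+2\gamma$. Every attainable ratio is at most $v_{\rm tot}/(Kv_{\min})$.*

*For reinforcement-learning algorithms, the $\mathcal M^0_\theta$ need only coincide on their reachable parts.*

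*Proof.* The algorithm's execution has the same law on all $\mathcal M^0_\theta$. Let $\pi_0$ be its random output there. Choose $N\ge1$ so that it halts there within $N$ samples with probability at least $1-\gamma$. Then choose $\lambda>0$ so that every row is within total variation distance $\gamma/N$ of its limit.

Couple the samples one at a time. The output on $\mathcal M^\lambda_\theta$ equals $\pi_0$ with probability at least $1-2\gamma$. Its expected value, averaged over $\theta$, is therefore at most
$$\frac1K\,\mathbb E\sum_\theta V_\theta^{\pi_0}+2\gamma\le \frac{v_{\rm tot}}K+2\gamma .$$
An attainable ratio $\alpha$ must then satisfy $(1-\delta)(\alpha v_{\min}-\epsilon)\le v_{\rm tot}/K+2\gamma$ for all $\epsilon,\delta,\gamma$. Let these tend to zero. ∎

A *network* is a finite acyclic MDP with a start and an exit, in which every maximal path ends at the exit. Let $f_\theta$ be nonnegative cost functions on its node–action pairs. Write $C_\theta(\sigma)$ for the expected total cost of one traversal under a policy $\sigma$.

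**Definition 2.** The cost functions have *gap* $G$ if, for some $\mu>0$,
$$\min_\sigma C_\theta(\sigma)\le\mu\ \text{ for all }\theta,\qquad C_\theta(\sigma)+C_{\theta'}(\sigma)\ge G\mu\ \text{ for all }\sigma\text{ and }\theta\ne\theta'.$$

Rescale the costs so that $\mu=1$. The *loop* of the network is the following race $\mathcal M^\lambda_\theta$.

- Playing $(s,a)$ leads to *lose* with probability $\lambda f_\theta(s,a)$, and otherwise follows the network.
- The exit has one action. It leads to *win* with probability $\lambda\sqrt G$, and otherwise to the start.

The loop is proper for $\lambda>0$ and independent of $\theta$ for $\lambda=0$. A pair can be rare in $\mathcal M^\lambda_\theta$ only if it is the exit pair, is rare in the network, or has positive cost under this particular $f_\theta$.

**Lemma 3.** *The loops of $K$ cost functions with gap $G>1$ satisfy the value conditions of Lemma 2 with*
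$$v_{\min}=1-G^{-1/2},\qquad v_{\rm tot}=1+K^2G^{-1/2}.$$

*Proof.* Put $w=\lambda\sqrt G$. Repeating a minimum-cost policy for $\theta$ loses with probability at most $\lambda$ per traversal. Its total losing probability is at most $\sum_{t\ge0}(1-w)^t\lambda=G^{-1/2}$.

Now fix any $\pi$ and run it forever in the loop with $\lambda=0$. Alongside the run, toss independent coins that do not affect it. At each step, for each $\theta$, a $\theta$-coin fires with probability $\lambda f_\theta(s,a)$. At each exit, a winning coin fires with probability $w$. Let $E_\theta$ be the event that a winning coin fires before any $\theta$-coin. Then $V^\pi_\theta=\Pr(E_\theta)$.

Fix $\theta\ne\theta'$. Given the past, the behavior of $\pi$ during the next traversal is some network policy. We have $1-\prod_i(1-x_i)\ge\frac12\sum_ix_i$ whenever $x_i\ge0$ and $\sum_i x_i\le1$. So for small $\lambda$, a $\theta$-coin or a $\theta'$-coin fires during that traversal with conditional probability at least $\lambda G/2$. Hence
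$$\Pr(E_\theta\cap E_{\theta'})\le\sum_{t\ge1}w(1-\lambda G/2)^t\le2G^{-1/2}.$$
Bonferroni's inequality gives $\sum_\theta\Pr(E_\theta)\le1+\binom K2\cdot2G^{-1/2}$. ∎

In particular, suppose that loops in the class achieve arbitrarily large gaps with a fixed $K$. Then the ratio is at most $1/K$.

#### 4.1.2 Unrestricted Environments and Reinforcement Learning

Put $c_1=c_0+d$.

*Upper bound in Theorem 1(a).* Choose $t$ with $d\mid t+1$ and $n-c_1\le t\le n-c_0-1$. Take a line of $t$ nodes followed by the exit, where all $k$ actions advance. For $\theta\in A^t$, action $\theta_i$ is free at node $i$, and every other action costs $G$.

Each $\theta$ has a traversal of cost zero, and no traversal is free for two different $\theta$. So the gap is $G$, which is arbitrary. The loop is $d$-aligned, and therefore $\alpha_\phi(n,k)\le k^{-t}\le k^{-(n-c_1)}$. ∎

*Proof of Theorem 1(c).* Start in a cycle of $d$ nodes with one action each. The last node leaves the cycle with probability $\lambda$ and enters a line of $t=n-c_1$ nodes. At node $i$ of the line, action $\theta_i$ advances and all other actions lose. The line ends at *win*.

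This race is $d$-aligned and has at most one rare pair. For $\lambda>0$ it is proper and has optimal value $1$. To bound the total value, run a policy in the variant where every action on the line advances. Then $V_\theta^\pi$ is the probability that it plays the sequence $\theta$, so $\sum_\theta V^\pi_\theta\le1$. At $\lambda=0$ the line is unreachable. Lemma 2 gives the bound $k^{-t}$. ∎

For the rest of Section 4.1, let $r\ge3$ and write $\alpha=\alpha_\phi(n,k,r,p)$.

#### 4.1.3 Hidden Actions

**Lemma 4.** $\log(1/\alpha)=\Omega(\min\{r,n\}\log k)$.

*Proof.* Let $t=\lfloor\min\{r,m\}/2\rfloor$ and $\theta\in A^t$. The race has nodes $x_i,y_i$ for $1\le i\le t$. It starts at $y_1$, and $y_{t+1}$ denotes *win*.

The single action at $y_i$ loses with probability $\lambda$ and otherwise moves to $x_i$. At $x_i$, action $\theta_i$ moves to $y_{i+1}$ with probability $\lambda/2$ and otherwise to $y_i$. All other actions at $x_i$ move to $y_i$. There are at most $2t\le r$ rare pairs, and the race is proper for $\lambda>0$.

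Playing $\theta$ wins with probability $((1-\lambda)/(3-\lambda))^t$. This is at least $0.3^t$ for small $\lambda$.

A winning history has positive probability for at most one $\theta$, because its advancing actions spell out $\theta$. Suppose it visits $y_i$ exactly $j_i\ge1$ times. Then its transition probabilities have product at most $\prod_i(1-\lambda)^{j_i}(\lambda/2)$. The numbers $j_i$ determine the state sequence. For a fixed state sequence, the products of the policy's action probabilities sum to at most one. Thus
$$\sum_\theta V^\pi_\theta\le\Big(\frac\lambda2\sum_{j\ge1}(1-\lambda)^j\Big)^t\le2^{-t}.$$
Lemma 2 gives $\alpha\le(5/(3k))^t\le k^{-t/4}$. ∎

#### 4.1.4 Hidden Positions

**Lemma 5.** $\log(1/\alpha)=\Omega(\min\{r\log n,\ n\})$.

*Proof.* Take the largest $\ell$ with $(\ell+1)2^\ell+2\le m$, and let $t=\min\{r-2,2^\ell\}$. Then $t\ell=\Omega(\min\{r\log n,n\})$. Fix $T>1$. Let $\omega(0),\dots,\omega(2^\ell-1)$ be the nondecreasing sequence $0,\dots,0,T,T^2,\dots,T^t$.

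**The network.** Besides the start and the exit, there are nodes $(i,z)$ for $0\le i\le\ell$ and $0\le z<2^\ell$. The start has one action. It moves to $(0,z)$ with probability $1/(Z\max\{1,\omega(z)\})$, where $Z$ normalizes.

Number the bits of $z$ from $1$, least significant first. Let $z<z'$ differ only in bit $i$. They form a *switch* between levels $i-1$ and $i$:

- At $(i-1,z)$, the agent chooses between $(i,z)$ and $(i,z')$.
- At $(i-1,z')$, a fair coin chooses between the same two nodes.

Each leaf $(\ell,z)$ has one action, which leads to the exit at cost $f(z)$. Nothing else has a cost.

Define $B_f(\ell,z)=f(z)$. At earlier levels, let $B_f$ be the minimum over the two successors at a choice node and the maximum at a coin node. Every level of $B_f$ is then a rearrangement of $f$. By backward induction, the minimum expected cost from $(i,z)$ lies between $2^{i-\ell}B_f(i,z)$ and $B_f(i,z)$.

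Call $f$ *admissible* if $B_f(0,\cdot)=\omega$. The admissible $f$ are our cost functions.

**The gap.** An admissible $f$ has minimum cost at most $t/Z$. Let $f\ne f'$ be admissible, and let $g$ be their pointwise maximum. Both are rearrangements of $\omega$, so $\sum_zg(z)>\sum_z\omega(z)$. Hence $B_g(0,z)>\omega(z)$ for some $z$.

All values of $B_g$ lie in $\{0,T,\dots,T^t\}$, so $B_g(0,z)\ge T\max\{1,\omega(z)\}$. Consequently, every $\sigma$ satisfies
$$C_f(\sigma)+C_{f'}(\sigma)\ge C_g(\sigma)\ge2^{-\ell}T/Z .$$
The gap is $T/(t2^\ell)$, which is unbounded as $T$ grows.

**The count.** Put token $z$, of worth $\omega(z)$, on $(0,z)$. Move the tokens toward the leaves, setting each switch straight or crossed. Let $f$ record the worths at the leaves.

The token on $(i-1,z)$ agrees with $z$ in bits $i,\dots,\ell$. So in each switch the choice node holds the smaller token. By backward induction, $B_f$ equals the array of worths, and $f$ is admissible.

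At each level, at least $t/2$ switches contain a token of positive worth. The two worths in such a switch differ, so its two settings give different arrays. Since $f$ determines $B_f$, there are at least $2^{t\ell/2}$ admissible functions.

Each loop has at most $t+2\le r$ rare pairs: the start, the exit, and the $t$ leaves of positive cost. Lemmas 2 and 3 give $\alpha\le2^{-t\ell/2}$. ∎

#### 4.1.5 Hidden Magnitudes

The next network extracts the parity of a hidden exponent by folding an interval repeatedly.

**Lemma 6.** *Let $b$ be odd with $3\le b\le2k-1$, let $\ell\ge1$, and let $T>1$. There is a network with $2\ell+3$ nodes whose nonzero probabilities are at least $T^{-b^\ell}/3$. It has $(b^\ell+1)/2$ cost functions with gap $T/2^\ell$. All of them are positive on the same two deterministic pairs and zero elsewhere.*

*Proof.* Put $h_i=b^{\ell-i}$. The nodes are $X_i,Y_i$ for $0\le i\le\ell$, and the exit. The start is $X_\ell$. Nodes $X_0$ and $Y_0$ have one action each, leading to the exit. For a real $\theta\in[0,h_0]$, these actions cost $T^\theta$ and $T^{h_0-\theta}$, respectively.

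For $i\ge1$, consider the points $\xi=jh_i$ with $0\le j\le b$. Node $X_i$ has one action for each even $j$, and $Y_i$ has one for each odd $j$. Action $\xi$ moves to

- $X_{i-1}$ with probability $T^{-\xi}/3$,
- $Y_{i-1}$ with probability $T^{\xi-h_{i-1}}/3$,
- the exit otherwise.

Set $x_0=\theta$ and $y_0=h_0-\theta$. Let $x_i$ and $y_i$ be the distances from $x_{i-1}$ to the nearest even point and the nearest odd point, respectively. Inductively, $x_{i-1}\in[0,h_{i-1}]$ lies between two consecutive points, so $x_i+y_i=h_i$.

We claim that the minimum cost from $X_i$ lies in
$$\left[\,3^{-i}T^{x_i},\ (2/3)^iT^{x_i}\,\right],$$
and likewise for $Y_i$ with $y_i$. This is clear for $i=0$. For the inductive step, note that
$$T^{-\xi}T^{x_{i-1}}+T^{\xi-h_{i-1}}T^{y_{i-1}}=T^{x_{i-1}-\xi}+T^{\xi-x_{i-1}}$$
lies between $T^{|x_{i-1}-\xi|}$ and twice that number. Minimizing over the available $\xi$ proves the claim.

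For integer $\theta$, each $x_i$ has the parity of $\theta$, because the even points are even integers. As $0\le x_\ell\le1$, we get $x_\ell=\theta\bmod2$. The minimum cost is therefore at most $(2/3)^\ell$ for even $\theta$ and at least $3^{-\ell}T$ for odd $\theta$.

Take the even integers in $[0,b^\ell]$ as the family. For a fixed $\sigma$, the cost $C_\theta(\sigma)$ is a nonnegative combination of $T^\theta$ and $T^{h_0-\theta}$, so it is convex in $\theta$. For even $\theta<\theta'$, this gives
$$\max\{C_\theta(\sigma),C_{\theta'}(\sigma)\}\ge C_{\theta+1}(\sigma)\ge3^{-\ell}T .$$
The gap is $T/2^\ell$. ∎

*Proof of Theorem 2.* Take the loops of Lemma 6 with $b=2k-1$ and $\ell=\lfloor(m-3)/2\rfloor$. By convexity, $K=((2k-1)^\ell+1)/2\ge k^\ell$. Property 1 holds by construction. Choose $T$ so that $K^2G^{-1/2}\le\min\{\gamma,1\}/2$. Lemma 3 gives property 2.

Finally, choose $\lambda>0$ small enough for Lemma 3, and so small that $N$ samples can be coupled with those at $\lambda=0$ except with probability $\gamma/2$. The averaging in Lemma 2 gives property 3. ∎

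**Lemma 7.** *If $r\le n/\log n$, then $\log(1/\alpha)=\Omega(\min\{n\log k,\ r\log\Lambda\})$.*

*Proof.* If $\Lambda<n^4$, this follows from Lemma 5. Assume $\Lambda\ge n^4$.

Let $s=\lfloor(r-1)/2\rfloor\ge r/4$ and $\ell_0=\lfloor(m-1)/(4s)\rfloor$. For large $n$, we have $\ell_0\ge1$ and $s\ell_0=\Omega(n)$. Take the largest odd $b\le\min\{2k-1,\sqrt\Lambda\}$. Then take the largest $\ell\le\ell_0$ with $b^\ell\le\sqrt\Lambda$. These choices give
$$b^\ell\ge\min\{k^{\ell_0},\Lambda^{1/4}\}.\tag{1}$$
Indeed, if $b<2k-1$, then $b\ge\sqrt\Lambda-2\ge\Lambda^{1/4}$. If $\ell<\ell_0$, then $b^{2\ell}>\sqrt\Lambda$. In the remaining case, $b^\ell\ge k^{\ell_0}$.

Join $s$ copies of the network of Lemma 6 in series, identifying each exit with the next start. Give each copy its own parameter. The result has at most $4\ell s+1\le m$ nodes and $K=((b^\ell+1)/2)^s$ cost functions, where $b^{\ell s/2}\le K\le\Lambda^{n/2}$. Minimum costs add, and distinct parameter vectors differ in some copy. So the gap is $G=T/(s2^\ell)$.

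Set $T=256\,s\,2^\ell K^4$. For large $n$, we have $\log T\le3n\log\Lambda$, and hence
$$b^\ell\log T+\log3\le3\Lambda^{3/4}\log\Lambda+2\le\Lambda .$$
Thus the network has no rare pair, and each loop has at most $2s+1\le r$ rare pairs. Since $\sqrt G=16K^2$ and $K\ge2$, Lemmas 2 and 3 give
$$\alpha\le\frac{68}{63K}\le K^{-1/2}\le b^{-\ell s/4}.$$
Now apply (1). ∎

#### 4.1.6 Conclusion

If $r\le n/\log n$, use
$$H\le r\log k+r\log n+\min\{n\log k,\ r\log\Lambda\}.$$
By Lemmas 4, 5 and 7, each term on the right is $O(\log(1/\alpha))$.

If $r\ge n$, Lemma 4 gives $\log(1/\alpha)=\Omega(n\log k)=\Omega(H)$. In the remaining range, Lemma 5 gives $\log(1/\alpha)=\Omega(n)=\Omega(H/\log k)$. This proves all the upper bounds in Theorem 1.

### 4.2 Proofs: Algorithmic Direction

We first prove Theorem 3. We construct a near-optimal policy from the samples and a short piece of *advice*. The algorithm runs this construction for every possible advice and lists the results. Where incorrect advice makes the construction undefined, it lists an arbitrary policy.

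Let $X$ be the state space of the product and $\nu=|X|=nq$. Let $\pi^*$ be a positional optimal policy on the product. Set
$$\rho=rq+2,\quad J=\lceil5\rho/\epsilon\rceil,\quad\kappa=1+\frac1J,\quad\zeta=\frac1{16\nu J},\quad D=\left\lceil\frac1{p\zeta}\right\rceil .$$

#### 4.2.1 Estimating the Ordinary Pairs

Sample each pair of $\mathcal M$ exactly $\lceil3\ln(2n^2k/\delta)/(p\zeta^2)\rceil$ times. This is within the budget of Theorem 3. Round each empirical probability up or down to a multiple of $1/D$, preserving zeros and row sums. Call the result $\hat P$.

By the multiplicative Chernoff bound and a union bound, with probability at least $1-\delta$,
$$|\hat P(s'\mid s,a)-P(s'\mid s,a)|\le2\zeta P(s'\mid s,a)\tag{2}$$
for every ordinary pair and every $s'$. We assume (2) from now on. In particular, the supports of the ordinary pairs are known. The estimates of the rare pairs are never used.

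#### 4.2.2 Reduction to Reachability

The first part of the advice consists of:

1. the set of rare pairs;
2. the set $R\subseteq X$ on which $\pi^*$ plays a rare pair, with its actions there;
3. for each state of $R$, whether it lies in an accepting bottom strongly connected component of the chain induced by $\pi^*$, and if so, the least priority of that component.

Note that $|R|\le rq$.

**Lemma 8.** *This advice and the ordinary supports determine a set $W\subseteq X$ and a policy that is accepted almost surely from every state of $W$. Moreover, $\pi^*$ reaches $W$ with probability at least $V^*$.*

*Proof.* For even $j$, let $F_j$ be the union of the bottom components of $\pi^*$ with least priority $j$. The advice gives $F_j\cap R$.

For $Y\subseteq X$, call an action at a state of $Y\setminus R$ *$Y$-safe* if it is ordinary and all its successors lie in $Y$. Call $Y$ *$j$-good* if:

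- all its priorities are at least $j$, and $Y\cap R=F_j\cap R$;
- every state of $Y\setminus R$ has a $Y$-safe action;
- every state of $Y\setminus R$ has a path of $Y$-safe actions, possibly empty, to $R$ or to a state of priority $j$.

The set $F_j$ is $j$-good, and a union of $j$-good sets is $j$-good. So there is a largest $j$-good set $Y_j\supseteq F_j$, and the available information determines it.

On $Y_j\cap R$, play the advised action. Elsewhere on $Y_j$, play uniformly among the $Y_j$-safe actions. This policy stays in $Y_j$, because the advised actions stay in $F_j$.

From each state of $Y_j$, the policy can reach priority $j$. Either the third condition gives such a path directly, or it gives a path to $F_j\cap R$. From there, every path of $\pi^*$ is possible, since the actions of $\pi^*$ on $F_j\setminus R$ are $Y_j$-safe. The chain is finite, so it sees priority $j$ infinitely often almost surely. It never sees a smaller priority.

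Take $W=\bigcup_jY_j$. On entering $W$, commit to the least $j$ whose set contains the current state. Almost every accepted run of $\pi^*$ enters some $F_j\subseteq W$. ∎

#### 4.2.3 Planning Between Rare Pairs

Add a fresh initial state $\iota$ with one action, which leads to the initial product state. Put
$$R'=(R\setminus W)\cup\{\iota\},\qquad B=R'\cup\{\top,\bot\},\qquad U=X\setminus(R\cup W).$$
A *selector* $\sigma$ chooses one ordinary action at each state of $U$. The restriction $\sigma^*$ of $\pi^*$ to $U$ is a selector.

Start at $x\in X$ and follow $\sigma$ while in $U$. The *outcome* is the first state outside $U$ if that state lies in $R\setminus W$. It is $\top$ if that state lies in $W$, and $\bot$ if the run never leaves $U$. Let $O^\sigma_x$ and $\hat O^\sigma_x$ be the distributions of the outcome under $P$ and $\hat P$.

**Lemma 9.** *Entrywise, $\kappa^{-1}\hat O^\sigma_x\le O^\sigma_x\le\kappa\hat O^\sigma_x$. For each $\sigma$, the entries of all $\hat O^\sigma_x$ have a common denominator of at most $D^\nu$.*

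*Proof.* The states from which $\sigma$ cannot leave $U$ are the same under $P$ and $\hat P$. Make them absorbing, with outcome $\bot$. The set $U'$ of remaining states of $U$ is transient.

We use the forest formula [Freidlin and Wentzell, Chapter 6, Section 3]. Give each cycle-free map $f:U'\to X$ the weight $\prod_{y\in U'}P(f(y)\mid y,\sigma(y))$. The probability of an outcome from $x$ is the total weight of the maps that lead $x$ to that outcome, divided by the total weight of all cycle-free maps.

By (2), passing to $\hat P$ changes each weight by a factor within $e^{\pm4\nu\zeta}$. So the quotient changes by a factor of at most $e^{8\nu\zeta}=e^{1/(2J)}\le\kappa$ in either direction. Under $\hat P$, every weight is an integer multiple of $D^{-\nu}$, and the total weight lies in $(0,1]$. This gives the denominator bound. ∎

For $i\in R'$, let $P(\cdot\mid i)$ be the true row of the prescribed action. Define
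$$\mu_i^\sigma=\sum_xP(x\mid i)\,O_x^\sigma,\qquad\hat\mu_i^\sigma=\sum_xP(x\mid i)\,\hat O_x^\sigma .$$
These distributions appear only in the analysis. They too are within a factor $\kappa$ of each other.

**Ranks.** The rows $\mu_i^{\sigma^*}$ define a Markov chain on $B$, with $\top$ and $\bot$ absorbing. Let $\tau$ be its hitting time of $\top$. By Lemma 8, $\Pr_\iota(\tau<\infty)\ge V^*$. Choose $\beta<1$ so close to $1$ that $v(i)=\mathbb E_i[\beta^\tau]$ satisfies $v(\iota)\ge V^*/\kappa$.

For $i\in R'$ we have $v(i)=\beta\sum_j\mu_i^{\sigma^*}(j)v(j)$. Therefore
$$\sum_j\mu_i^{\sigma^*}(j)\,(v(j)-v(i))>0\qquad\text{whenever }i\in R'\text{ and }v(i)>0.\tag{3}$$
Let $0=z_0<\dots<z_g=1$ be the distinct values of $v$ on $B$, so that $g\le\rho$. Write $\operatorname{rk}(i)=t$ when $v(i)=z_t$. The ranks are the second part of the advice.

**Weights.** Put $\Delta_l=z_l-z_{l-1}$. Choose weights $e_l=a_l2^{b_l}$, with integers $J\le a_l<2J$ and $b_l$, such that
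$$\kappa^{5l}\Delta_l\le e_l\le\kappa^{5l+1}\Delta_l .\tag{4}$$
This is possible because consecutive numbers of this form have ratio at most $\kappa$. Higher gaps are inflated more than lower ones, and this slack will absorb the estimation errors.

Define the potential $u(i)=\sum_{l\le\operatorname{rk}(i)}e_l$. For a distribution $\mu$ on $B$, define
$$\mathrm{Up}_t(\mu)=\sum_{l>t}e_l\,\mu(\operatorname{rk}\ge l),\qquad\mathrm{Dn}_t(\mu)=\sum_{l\le t}e_l\,\mu(\operatorname{rk}<l).$$
If a step from rank $t$ has distribution $\mu$, the expected change in $u$ is $\mathrm{Up}_t(\mu)-\mathrm{Dn}_t(\mu)$.

**The policy.** Let $\Phi_t=\mathrm{Up}_t-\kappa^2\mathrm{Dn}_t$. For each $t$, choose a selector $\sigma_t$ that maximizes $\Phi_t(\hat O^\sigma_x)$ simultaneously for all $x$.

Such a selector exists. The functional $\Phi_t$ is the expectation of a terminal reward that is least at $\bot$. After shifting and rescaling, maximizing it is a maximum-reachability problem, which has a positional policy optimal from all states [Baier and Katoen, 2008, Section 10.6].

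Our policy plays the prescribed action at each $i\in R'$. It then follows $\sigma_{\operatorname{rk}(i)}$ while in $U$. On reaching $W$, it switches permanently to the policy of Lemma 8.

**Lemma 10.** *For any choice of these maximizers, the policy has value at least $(1-\epsilon)V^*$.*

*Proof.* Let $i\in R'$ have rank $t\ge1$. Inequality (3) says that
$$\sum_{l>t}\Delta_l\,\mu_i^{\sigma^*}(\operatorname{rk}\ge l)>\sum_{l\le t}\Delta_l\,\mu_i^{\sigma^*}(\operatorname{rk}<l).$$
By (4), replacing $\Delta_l$ with $e_l$ multiplies the left side by at least $\kappa^{5t+5}$ and the right side by at most $\kappa^{5t+1}$. Hence $\mathrm{Up}_t(\mu_i^{\sigma^*})>\kappa^4\mathrm{Dn}_t(\mu_i^{\sigma^*})$.

The selector $\sigma_t$ is optimal from every $x$, so it remains optimal after averaging over the unknown row $P(\cdot\mid i)$. With Lemma 9, this gives
$$\Phi_t(\hat\mu_i^{\sigma_t})\ge\Phi_t(\hat\mu_i^{\sigma^*})\ge\kappa^{-1}\mathrm{Up}_t(\mu_i^{\sigma^*})-\kappa^3\mathrm{Dn}_t(\mu_i^{\sigma^*})>0 .$$
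Applying Lemma 9 again,
$$\mathrm{Up}_t(\mu_i^{\sigma_t})-\mathrm{Dn}_t(\mu_i^{\sigma_t})\ge\kappa^{-1}\Phi_t(\hat\mu_i^{\sigma_t})>0 .$$

Under our policy, the successive outcomes form a finite Markov chain on $B$. We have shown that $u$ has strictly positive drift at every state of $R'$ with positive rank. Its drift is nonnegative at rank zero, where $u=0$, and it is zero at $\top$.

On a recurrent class, the stationary mean of the drift is zero. So every state of $R'$ with positive rank is transient, and $\top$ is the only recurrent state with $u>0$. Since $u$ is a bounded submartingale along the chain,
$$\Pr(\text{reach }\top)\ge\frac{u(\iota)}{u(\top)}\ge\frac{\kappa^5v(\iota)}{\kappa^{5g+1}}\ge\kappa^{-5\rho}V^*\ge(1-\epsilon)V^* .$$
Lemma 8 completes the proof. ∎

#### 4.2.4 Compressing the Advice

The exponents $b_l$ are unbounded, because rare transitions can make the gaps arbitrarily small. The next lemma shows that bounded exponents produce the same selectors. Set
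$$\Gamma=2J(J+1)^2D^{2\nu},\qquad L=\lfloor\log(\rho\Gamma)\rfloor+1 .$$

**Lemma 11.** *There are integers $b'_l\in[0,\rho L]$ such that, for every $t$, the weights $a_l2^{b'_l}$ and $a_l2^{b_l}$ have the same maximizing selectors.*

*Proof.* The maximizers are determined by the signs of the differences $\Phi_t(\hat O_x^\sigma)-\Phi_t(\hat O_x^{\sigma'})$. Multiply such a difference by $J^2$ and by the two denominators from Lemma 9. The result is $\sum_l\gamma_l2^{b_l}$, where the $\gamma_l$ are integers that do not depend on the exponents and satisfy $|\gamma_l|\le\Gamma$.

Sort the exponents. Reduce each consecutive difference that exceeds $L$ to $L$, and shift the least exponent to zero. This defines $b'$.

Cut the sorted list into blocks wherever the consecutive difference is at least $L$. The blocks are the same for $b$ and $b'$. Each block's subtotal changes only by a positive factor.

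If all subtotals vanish, both sums vanish. Otherwise, consider the highest block with a nonzero subtotal. For either exponent vector, let $y$ be the least exponent in that block. The subtotal has absolute value at least $2^y$. All lower blocks together contribute at most $\rho\Gamma2^{y-L}<2^y$. So this block determines the sign for both vectors. ∎

The numbers $a_l$ and $b'_l$ are the last part of the advice. By Lemma 11, the selectors computed from them satisfy Lemma 10.

#### 4.2.5 Conclusion

*Proof of Theorem 3.* It remains to count the possible advice.

| Advice | Number of possibilities |
|---|---|
| Set of rare pairs | at most $(nk+1)^r$ |
| $R$, its actions and its priority tags | at most $(q+2)^{rq}$ |
| $g$ and the ranks | at most $\rho(\rho+1)^\rho$ |
| Compressed weights | at most $(J(\rho L+1))^\rho$ |

For the second row, each rare product pair is unused, used outside the accepting components, or used with one of at most $q$ priority tags.

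We have $r\le nk$ and $L=O(\nu\log(\nu J/p))$. So $\rho$, $J$ and $L$ are bounded by polynomials in $nk\Lambda/\epsilon$. The product of the four counts is $(nk\Lambda/\epsilon)^{O(r+1)}$. ∎

*Lower bounds in Theorem 1.* The uniform mixture of the $k^{qn}$ positional product policies has value at least $k^{-qn}V^*$ and needs no samples. This proves (a).

For (b), run Theorem 3 with $\epsilon=1/2$ and output the uniform mixture of the list. With probability at least $1-\delta$, its value is at least $(nk\Lambda)^{-O(r)}V^*$. Using whichever of the two methods has the better guarantee gives the ratio $2^{-CH}$. ∎

### 4.3 Consequences of the Main Theorem

**Weak guarantees already force a finite horizon.** If a formula admits a ratio of $2^{-o(n)}$ on all two-action environments, then it is finitary, and its ratio is $1$.

**Additive guarantees fail for almost all parameters.** The loops of Section 4.1.2 have optimal value arbitrarily close to $1$. By Lemma 2, no halting algorithm for a non-finitary formula is $\epsilon$-optimal with probability $1-\delta$ on all $n$-state environments when
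$$(1-\epsilon)(1-\delta)>k^{-(n-c_1)}.$$

**The exponent is sharp for basic objectives.** The formulas $\mathsf Fa$, $\mathsf Ga$ and $\mathsf{FG}a$ have positional optimal policies on $\mathcal M$ itself. Guessing among those policies gives $k^{-n}\le\alpha_\phi(n,k)\le k^{-n+c_1}$.

**A generative model helps exponentially.** Fix $k$, $p$ and $r\ge3$. For every non-finitary formula, the ratio is $n^{-\Theta(1)}$ with a generative model and $2^{-\Theta(n)}$ with reinforcement learning.

## 5 Directions Forward

### 5.1 Close the Remaining Ranges

When $n/\log n<r<n$ and $k$ grows, the exponents in Theorem 1(b) differ by a factor of $O(\log k)$. We do not determine the answer in that range. For $r\in\{1,2\}$, Theorem 3 applies, but we prove no matching bound for generative-model algorithms.

### 5.2 Identify the Constant for Each Formula

In Theorem 1(a), the coefficient of $n$ in the exponent lies between $1$ and $q$. It would be useful to read this coefficient off the formula.

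## 6 Conclusion

Finitary formulas can be learned to any accuracy. For every other LTL formula, a halting learner can guarantee only an exponentially small fraction of the optimum in unrestricted environments. With a generative model, the loss is governed by the number of pairs that have rare transitions. When that number is constant, polynomially many samples narrow the search to polynomially many policies, however rare those transitions are.
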